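# A threshold of order 1/log n for replacing Levenberg-Marquardt steps by central steps on convex quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trust region method that minimizes a convex quadratic function of $n$ variables, subject to linear equalities, by exact steps in level sets of the logarithmic barrier of a box. Behling, Gonzaga and Haeser proposed these regions after showing that the central and Levenberg-Marquardt (L-M) trajectories are close near the analytic center. We determine how close the steps must be for the Euclidean guarantees to survive. If the barrier level $\tau$ is below a small multiple of $1/\log n$, the Euclidean bounds on the distance to a solution and on the number of iterations hold up to absolute factors, whatever the Hessian. If $C/\log n\le\tau\le1$ and the radii stay in a fixed range, we construct a strictly convex quadratic on which the distance grows by the factor $\exp(ne^{-C/\tau})$, and at least that many iterations are needed. For small $\tau$ we prove an upper bound of the same form on this factor.

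Keywords: central path, Levenberg-Marquardt, trust region, convex quadratic programming, lower bound, triangular truncation

Classification code: 90C20; 90C51; 90C60.

## 1 Introduction

This paper concerns the worst-case behavior of a trust region method on the problem

$$\begin{array}{ll}\text{minimize} & f(z):=\tfrac12z^\top Qz+q^\top z\\ \text{subject to} & Az=b,\end{array}\tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite. We suppose that the solution set $Z^*$ is nonempty and that a feasible point $z_0$ is given, and we write $R:=\operatorname{dist}(z_0,Z^*)$. The symbol $\|\cdot\|$ denotes Euclidean and operator norms, and $\|\cdot\|_F$ denotes Frobenius and Hilbert-Schmidt norms.

The barrier of the unit box and its level sets are

$$p(d):=-\sum_{i=1}^n\log(1-d_i^2),\qquad B_\tau:=\{d\in(-1,1)^n\mid p(d)\le\tau\}.$$

**The trust regions.** Two ways of restricting a step will be compared:

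(a) to a Euclidean ball, which gives a point on the L-M trajectory [9, 10];

(b) to a multiple of $B_\tau$, which gives a point on the central path of the box-constrained subproblem.

Behling, Gonzaga and Haeser [2] proved that these trajectories are tangent at the analytic center and close in a primal-dual sense near it. In their Sections 2 and 7 they propose methods based on (b), and name this as the main expected application. Their theorem compares single steps. We ask how far it extends to sequences of steps.

For (a), the distance to each solution never increases, and steps of radius $\Delta$ solve the problem in at most $\lceil R^2/\Delta^2\rceil$ iterations [4, Theorem 8.1]. This holds for every convex objective, and is asymptotically tight in that class [12]. For other norms, two-dimensional examples show that the distance may increase; see [5], and [13] for linearized steps. Inexact Euclidean steps are studied in [1]. The classical analyses of perturbed proximal steps assume summable errors [14], restrict the total variation of the metric [3], or add a correcting projection [15]. None of these gives an a priori bound of Euclidean type for (b).

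**The results.** Consider for the moment exact steps in $B_\tau$, with a constant level $\tau$. We prove that, for absolute constants $c,C>0$:

- If $\tau\le c/\log_2(250n)$, the iterates stay within distance $60R$ of $Z^*$, and $O(1+R^2/\tau)$ iterations suffice for every $Q$ and $A$.
- If $2C/\log n\le\tau\le1$, some unconstrained strictly convex problem with $R\le\sqrt n$ needs more than $e^{\sqrt n}$ iterations.

For each fixed $\tau>0$ our example needs $e^{\Omega(n)}$ iterations, with $R$ independent of $n$. On the same example, the Euclidean ball inscribed in $B_\tau$ needs only a bounded number of iterations.

The logarithm comes from triangular truncation of matrices [8]. The upper bound uses the bisection argument behind the Rademacher-Menshov theorem. The example uses an orthonormal system built on a Hilbert-type matrix, like those showing that this theorem is sharp [7]. Triangular truncation also appears in the analysis of relaxation methods [11], and widely separated eigenvalues were used to produce long gradient trajectories in [6].

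Section 2 describes the method and Section 3 collects two tools. We prove the upper bound in Section 4 and the lower bound in Section 5.

## 2 Trust region steps

Given radii $\Delta_k>0$ and levels $\tau_k>0$, the method computes

$$d_k\in\operatorname{argmin}\{f(z_k+\Delta_kd)\mid Ad=0,\ d\in B_{\tau_k}\},\qquad z_{k+1}:=z_k+\Delta_kd_k,\tag{2}$$

and stops on reaching $Z^*$. Since the quadratic model is exact, every step is accepted.

At iteration $k$, let $d_{LM}(\mu)$ and $d_{\log}(\mu)$ minimize $f(z_k+\Delta_kd)+\mu\|d\|^2$ and $f(z_k+\Delta_kd)+\mu p(d)$, respectively, over the null space $\mathcal K(A)$. Define

$$\sigma(d):=\|d\cdot d\|\le\|d\|^2,$$

where the dot is the Hadamard product. In these variables, the proof of [2, Theorem 1(ii)] shows that the primal-dual L-M point has proximity $\sqrt2\,\sigma(d_{LM}(\mu))$ to the central path.

We have $\nabla p(d)=2(d+\delta(d))$, where $\delta(s):=s^3/(1-s^2)$ acts on each entry. Since $\prod_i(1-d_i^2)\ge1-\|d\|^2$, we also have

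$$1-e^{-p(d)}\le\|d\|^2\le p(d).\tag{3}$$

Thus $B_\tau$ lies between the balls of radii $\sqrt{1-e^{-\tau}}$ and $\sqrt\tau$, and $\sigma(d_k)\le\tau_k$.

**Lemma 1** *Suppose that $z_{k+1}\notin Z^*$. Then:*

(i) *$p(d_k)=\tau_k$, and $d_k=d_{\log}(\mu_k)$ for some $\mu_k>0$;*

(ii) *with $M_k:=I-\operatorname{diag}(d_k\cdot d_k)$ and $h_k:=\Delta_k^2/(2\mu_k)$,*

$$z_{k+1}=\operatorname{argmin}\{h_kf(z)+\tfrac12(z-z_k)^\top M_k^{-1}(z-z_k)\mid Az=b\};\tag{4}$$

(iii) *if $\sigma(d_k)<1$, then $\|d_{LM}(\mu_k)-d_k\|\le\frac{\sigma(d_k)}{1-\sigma(d_k)}\|d_k\|$.*

**Proof:** Slater's condition holds in (2), so for some $\mu_k\ge0$,

$$\Delta_k\nabla f(z_{k+1})+\mu_k\nabla p(d_k)\perp\mathcal K(A),\qquad\mu_k(p(d_k)-\tau_k)=0.$$

If $\mu_k=0$, then $z_{k+1}$ is optimal. This proves (i), and (ii) follows from $\nabla p(d_k)=2M_k^{-1}d_k$.

For (iii), subtract the optimality condition of $d_{LM}(\mu_k)$ and multiply by $d_k-d_{LM}(\mu_k)$. Monotonicity of $\nabla f$ gives $\|d_k-d_{LM}(\mu_k)\|\le\|\delta(d_k)\|$. It remains to note that $\|d_k\|_\infty^2\le\sigma(d_k)$. □

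A central step is therefore an L-M step in a diagonal metric, with $\|M_k-I\|_F=\sigma(d_k)$.

## 3 Preliminaries

### 3.1 Triangular truncation

The next lemma is a standard form of the Rademacher-Menshov bisection (see [7, 8]). We identify a kernel with its integral operator. Matrices are included as kernels that are constant on unit squares.

**Lemma 2** *Let $G(t,s)$ be a square integrable kernel on a product of intervals, and let $\pi$ be a nondecreasing function. Let $G^\pi(t,s)$ equal $G(t,s)$ if $s<\pi(t)$, and zero otherwise. Then, for every integer $\ell\ge0$,*

$$\|G^\pi\|\le\ell\|G\|+2^{-\ell/2}\|G\|_F.$$

**Proof:** For $\ell=0$, use $\|G^\pi\|\le\|G^\pi\|_F\le\|G\|_F$. For $\ell\ge1$, cut the $t$-interval at a point $t^*$ that halves $\|G\|_F^2$, and cut the $s$-interval at $\pi(t^*)$.

One off-diagonal block of $G^\pi$ vanishes. The other is a block of $G$, and so has norm at most $\|G\|$. By induction, each diagonal block has norm at most $(\ell-1)\|G\|+2^{-\ell/2}\|G\|_F$, and so does their direct sum. □

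### 3.2 A continuous trajectory

Let $Q$ be positive definite, and let $E(t)$ be a piecewise constant diagonal matrix with $\|E(t)\|_F\le\sigma\le1/2$. Consider

$$\dot z=-(I+E(t))Qz,\qquad t\ge0.\tag{5}$$

We write

$$w:=Q^{1/2}z,\qquad y:=Qz,\qquad v:=Ey,\qquad F:=\|w\|^2,$$

and scale a nonzero solution so that $F(0)=1$. Then

$$\dot F=-2y^\top(I+E)y\le-\|y\|^2,\qquad\|\dot z\|\le\tfrac32\|y\|.\tag{6}$$

The continuous function $\hat F(t):=F(t)+t\|y(t)\|^2$ tends to zero, because $F$ decays exponentially. Put $t_0:=0$, and for $j\ge1$ let $t_j$ be the least $t\ge2t_{j-1}$ with $\hat F(t)\le4^{-j}$. Then $t_1>0$ and $t_j\to\infty$. Define

$$\phi(t):=4^j\ \text{ for }t\in[t_j,t_{j+1}),\qquad\omega_j:=2^jw(t_j).$$

Since $F$ decreases, $\phi F\le1$ and $\|\omega_j\|\le1$.

**Lemma 3** *The weight $\phi$ has the following properties:*

(i) *$\int_0^T\phi^{-1}\le16\int_0^TF$ for all $T\ge0$;*

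(ii) *$\sum_j\omega_j\omega_j^\top\preceq45I$;*

(iii) *$\int_0^\infty\phi\|y\|^2\le45n$.*

**Proof:** By (6), $\int_0^Tt\|y\|^2\le-\int_0^Tt\dot F\le\int_0^TF$. Hence $\int_0^T\hat F\le2\int_0^TF$.

Let $T\in[t_l,t_{l+1})$, $t_j':=\min\{t_j,T\}$ and $a_j:=4^{-j}t_j'$. Since $\hat F>4^{-j}$ on $[2t_{j-1},t_j)$,

$$a_j\le\tfrac12a_{j-1}+\int_{t_{j-1}}^{t_j'}\hat F\qquad(1\le j\le l+1).$$

Summing gives $\sum_{j=1}^{l+1}a_j\le2\int_0^T\hat F$. As $\int_0^T\phi^{-1}\le4\sum_{j=1}^{l+1}a_j$, we obtain (i).

For $i<j$ we have

$$w(t_i)^\top w(t_j)=F(t_j)+(z(t_i)-z(t_j))^\top y(t_j),\qquad\|y(t_j)\|\le2^{-j}t_j^{-1/2}.$$

By (6) and the Cauchy-Schwarz inequality, $\|z(t_l)-z(t_{l+1})\|\le\frac32\,2^{-l}t_{l+1}^{1/2}$. Also $t_{l+1}\le2^{-(j-l-1)}t_j$ for $l<j$. Therefore

$$|\omega_i^\top\omega_j|\le2^{i-j}+\tfrac32\sum_{l=i}^{j-1}2^{i-l}\,2^{-(j-l-1)/2}\le9\cdot2^{-(j-i)/2}.$$

The Gram matrix of the $\omega_j$ thus has absolute row sums at most $1+18/(\sqrt2-1)<45$. This proves (ii).

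Finally, (6) gives $\int_0^\infty\phi\|y\|^2\le\sum_j4^jF(t_j)=\sum_j\|\omega_j\|^2$. Taking traces in (ii) proves (iii). □

## 4 Stability of central steps below the threshold

From now on $c:=1/2000$ and

$$\Theta(n,\sigma):=1300\exp\left(250\,n\,2^{-c/\sigma}\right).$$

We first bound the solutions of (5), and then pass to the steps (4).

### 4.1 An auxiliary result

**Lemma 4** *If $0<\sigma\le c$, then for every solution of (5) and all times $0=T_0\le T_1\le\dots\le T_k$,*

$$\|z(T_k)\|^2+\sum_{i<k}\|z(T_{i+1})-z(T_i)\|^2\le\Theta(n,\sigma)\|z(0)\|^2.$$

**Proof:** Let $\ell:=\lfloor c/\sigma\rfloor-1\ge0$, so that $\sigma(\ell+1)\le c$. By Lemma 3(iii), we can divide $[0,\infty)$ into at most $W:=\lceil45n2^{-\ell}\rceil$ consecutive intervals, on each of which $\int\phi\|y\|^2\le2^\ell$.

Let $J=[a,T]$ lie in the closure of one of these intervals. Define $Y,V:L^2(J)\to\mathbb R^n$ by

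$$Yg:=\int_Jg\,\phi^{1/2}y,\qquad Vg:=\int_Jg\,\phi^{1/2}v.$$

Put $\Gamma:=YY^*=\int_J\phi\,yy^\top$ and $\gamma:=\|\Gamma\|$. Then $\|Y\|=\sqrt\gamma$ and $\|Y\|_F\le2^{\ell/2}$.

Because $E$ is diagonal, $(x^\top v)^2\le\sigma^2\sum_ix_i^2y_i^2$ for every $x\in\mathbb R^n$. Multiplying by $\phi$ and integrating gives $\|V^*x\|^2\le\sigma^2\sum_ix_i^2\Gamma_{ii}$. Hence

$$\|V\|\le\sigma\sqrt\gamma.\tag{7}$$

We first show that $\gamma\le36$. Use $\dot w=-Qw-Q^{1/2}v$ to integrate $\phi\,\frac{d}{dt}(ww^\top)$ over $J$, and multiply on both sides by $Q^{1/2}$. With $G:=VY^*=\int_J\phi\,vy^\top$, the result is

$$Q\Gamma+\Gamma Q=Q^{1/2}\,\Xi\,Q^{1/2}-QG-G^\top Q,\tag{8}$$

where, by Lemma 3(ii),

$$\Xi:=(\phi ww^\top)(a)-(\phi ww^\top)(T)+\tfrac34\sum_{a<t_j\le T}\omega_j\omega_j^\top\preceq35I.$$

The inverse of the map $X\mapsto QX+XQ$ is $\mathcal S(X):=\int_0^\infty e^{-sQ}Xe^{-sQ}\,ds$. It preserves the semidefinite order, and $\mathcal S(Q)=I/2$. So $\mathcal S(Q^{1/2}\Xi Q^{1/2})\preceq18I$.

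In an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, the entries of $\mathcal S(QG)$ are

$$\frac{\lambda_i}{\lambda_i+\lambda_j}G_{ij}=\int_0^1\mathbf 1\left[\lambda_j<\tfrac{1-s}{s}\lambda_i\right]G_{ij}\,ds.$$

This is an average of truncations covered by Lemma 2. By (7), $\|G\|\le\sigma\gamma$ and $\|G\|_F\le\sigma\sqrt\gamma\,2^{\ell/2}$. Applying $\mathcal S$ to (8) therefore gives

$$\gamma\le18+2\sigma(\ell\gamma+\sqrt\gamma).$$

Since $\sigma(\ell+1)\le c$, it follows that $\gamma\le36$. Consequently

$$\|V\|\le6\sigma,\qquad\|Y+V\|\le9,\qquad\|Y+V\|_F\le\tfrac32\,2^{\ell/2}.\tag{9}$$

Next we bound the growth on $J$ of

$$H(t):=\|z(t)\|^2+2\int_0^tF.$$

Let $\psi:=\phi^{-1/2}$. Lemma 3(i) gives $\int_0^T\psi^2\le8H(T)$. From $\dot H=-2v^\top z$ and $\dot z=-(y+v)$ we get

$$H(T)-H(a)=-2z(a)^\top V\psi+2\iint_{a<s<t<T}v(t)^\top(y(s)+v(s))\,ds\,dt.$$

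The first term is at most $12\sigma\sqrt{8H(a)H(T)}\le17\sigma(H(a)+H(T))$.

The double integral is the quadratic form, evaluated at $\psi$, of the kernel of $V^*(Y+V)$ truncated to $s<t$. By (9) and Lemma 2, this truncation has norm at most $54\sigma(\ell+1)$. Thus

$$H(T)\le(1+17c)H(a)+881c\,H(T),$$

and so $H(T)\le2H(a)$. Passing through all the intervals, we find $H(t)\le2^W\|z(0)\|^2$ for every $t$.

Finally, define $Y$ and $V$ in the same way on the whole of $[0,T_k]$. By (9), $\|Y+V\|^2\le81W$. Since $z(T_i)-z(T_{i+1})=(Y+V)(\psi\mathbf 1_{[T_i,T_{i+1})})$,

$$\sum_{i<k}\|z(T_{i+1})-z(T_i)\|^2\le81W\int_0^{T_k}\psi^2\le648W2^W\|z(0)\|^2.$$

The lemma follows from $(1+648W)2^W\le325\cdot4^W$ and $W\le1+180n2^{-c/\sigma}$. □

### 4.2 Our upper bound

**Theorem 1** *Apply method (2) to Problem (1), with any radii and levels. Suppose that $z_1,\dots,z_k\notin Z^*$ and that $\sigma(d_i)\le\sigma$ for all $i<k$, where $0<\sigma\le c$. Then, for every $z^*\in Z^*$,*

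$$\|z_k-z^*\|^2+\sum_{i<k}\|z_{i+1}-z_i\|^2\le\Theta(n,\sigma)\|z_0-z^*\|^2.\tag{10}$$

*In particular, with a constant radius $\Delta$ and a constant level $\tau\le c$, the method stops after at most*

$$1+\frac{\Theta(n,\tau)R^2}{\Delta^2(1-e^{-\tau})}$$

*iterations.*

**Proof:** Translate so that $z^*=0$. The feasible set is then $\mathcal K(A)$, and on it $f(z)=f(0)+\frac12z^\top Qz$. Fix the numbers $h_i$ and matrices $M_i$ produced by the run. With these fixed, each step (4) is a linear map.

Let $Q_\nu:=Q+\nu A^\top A+\nu^{-1}I$. The unconstrained minimizer of $h_iz^\top Q_\nu z+(z-x)^\top M_i^{-1}(z-x)$ is $(I+h_iM_iQ_\nu)^{-1}x$. By convergence of the quadratic penalty method, this matrix tends to the map (4) as $\nu\to\infty$. Since $\Theta$ does not depend on $Q$, it suffices to prove (10) for

$$z_{i+1}=(I+h_iM_iQ)^{-1}z_i$$

with $Q$ positive definite.

Let $\xi_0,\dots,\xi_{k-1}$ be independent exponential random variables of mean one. The eigenvalues of $M_iQ$ are positive, so

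$$(I+h_iM_iQ)^{-1}=\mathbb E\exp(-\xi_ih_iM_iQ).$$

Put $T_i:=\sum_{j<i}\xi_jh_j$. Solve (5) from $z(0)=z_0$, with $E(t):=M_i-I$ on $[T_i,T_{i+1})$ and $E(t):=0$ after $T_k$. By independence, $z_i=\mathbb E\,z(T_i)$. Lemma 4 applies to every realization, and Jensen's inequality gives (10).

By Lemma 1(i) and (3), every step except the last has squared length at least $\Delta^2(1-e^{-\tau})$. Together with $\sigma(d_i)\le\tau$, this gives the iteration bound. □

If $\sigma\le c/\log_2(250n)$, then $\Theta(n,\sigma)<3600$. In this range the Euclidean guarantees hold up to absolute factors, with no condition on $\sum_k\sigma(d_k)$ or on the eigenvalues of $Q$.

**Remark.** Closeness to L-M steps does not by itself imply (10): the diagonal structure used in (7) is needed. To see this, let $Q=\operatorname{diag}(\varepsilon^2,\dots,\varepsilon^{2n})$, $q=0$ and $A=0$. Use $h=\varepsilon^{-2j-1}$ in the $j$-th step (4). As $\varepsilon\to0$, this step becomes the $M^{-1}$-orthogonal projection onto $\operatorname{span}(e_{j+1},\dots,e_n)$.

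Let $s:=\sigma/\sqrt2$, and let $x$ be a unit vector in that span. The matrix $M=I-s(e_jx^\top+xe_j^\top)$ has $\|M-I\|_F=\sigma$, and its projection maps $x+se_j$ to $(1+s^2)x$. Start from a nonzero vector whose $j$-th entry, for each $j<n$, is $s$ times the norm of the later entries. Then $n-1$ steps multiply its norm by $(1+\sigma^2/2)^{(n-1)/2}$, which is superpolynomial when $\sigma$ is of order $1/\log n$.

## 5 Exponential growth above the threshold

### 5.1 The example

Fix $\beta\ge1$ and $0<\tau\le\beta$. We allow any rule that chooses

$$\tau\le\tau_k\le\beta,\qquad1/\beta\le\Delta_k\le1.\tag{11}$$

Every step then has length at most $r:=\sqrt\beta$.

Let $m:=\lceil e^{C_1/\tau}\rceil$, where $C_1\ge1$ is sufficiently large and depends only on $\beta$. Constants in $O(\cdot)$ also depend only on $\beta$. Since $m\ge e^{C_1/\beta}$, we may assume that $m$ exceeds any such constant. Moreover $\tau\ge1/m$, so

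$$1-e^{-\tau}\ge1/(2m).\tag{12}$$

For $n\ge m^4$, set

$$N:=\left\lfloor\frac n{m^2+1}\right\rfloor,\quad\alpha:=\frac1{36r},\quad\rho:=m^{-5/4},\quad\theta:=\frac{\alpha^4\tau}{50},\quad\eta_k:=\frac\theta{m+k}.$$

Let $K$ be the antisymmetric $N\times N$ matrix with $K_{jl}=1/(m+l-j)$ for $l>j$. It is a Toeplitz matrix, so

$$\|K\|\le2\sup_{0<x\le\pi}\left|\sum_{k=1}^{N-1}\frac{\sin kx}{m+k}\right|\le2(\pi+1).$$

Indeed, the terms with $k\le\pi/x$ contribute at most $\pi$. By summation by parts, the others contribute at most $x/(\pi\sin(x/2))\le1$. Since $\|I+K\|^2=1+\|K\|^2<81$, the matrix $X:=\alpha(I+K)$ satisfies $\|X\|\le1/(4r)$.

Form $U\in\mathbb R^{n\times N}$ by stacking $X$, then $m^2$ copies of $m^{-1}(I-X^\top X)^{1/2}$, and then zero rows. Its columns $u_1,\dots,u_N$ are orthonormal. Let $L_j:=\operatorname{span}(u_{j+1},\dots,u_N)$, and let $P_j$ be the orthogonal projection onto $L_j$.

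The example is $f(z)=\frac12z^\top Qz$, without constraints, where

$$Q:=I-UU^\top+\sum_{j=1}^N\varepsilon^{2j}u_ju_j^\top,\qquad z_0:=Ru_1,$$

$$R:=m^3,\qquad\Lambda:=R\exp(n/m^4),\qquad\varepsilon:=m^{-7}/\Lambda.$$

The method will remove the components along $u_1,u_2,\dots$ in turn. The next lemma shows that removing one component increases later ones, with harmonic weights and up to a small error.

### 5.2 An auxiliary result

**Lemma 5** *Let $1\le j\le N$, and suppose that $d$ satisfies*

$$\tau\le p(d)\le\beta,\quad\operatorname{dist}(d,L_{j-1})\le m^{-3},\quad\|P_j\nabla p(d)\|\le m^{-3}\|\nabla p(d)\|,\quad u_j^\top\nabla p(d)>0.$$

*Then $S:=u_j^\top d\ge\|d\|/2$, and*

$$-u_l^\top d\ge S(\eta_{l-j}-\rho)\qquad\text{for }j<l\le N.$$

**Proof:** In this proof $d_i$ denotes the $i$-th entry of $d$. Put $D:=\|d\|$. By (3) and (12), $(2m)^{-1/2}\le D\le r$. Write

$$d=Su_j+Ua+w,$$

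where $a\in\mathbb R^N$ is supported on indices greater than $j$, $w\perp L_{j-1}$, and $\|w\|\le m^{-3}=O(Dm^{-2})$.

The vector $d'$ of the first $N$ entries of $d$ has norm at most $\|X\|D+m^{-3}\le1/2$. Every other entry of $d$ is $O(D/m)$. Thus $\|d\|_\infty\le1/2$, which implies

$$|\delta(d_i)|\le\tfrac43|d_i|^3\le\tfrac13|d_i|,\qquad D^2\ge\tfrac34p(d)\ge\tfrac34\tau.\tag{13}$$

The columns of $K$ have norm at most $\sqrt{2/m}$. Hence $d'=\alpha Se_j+g$, with

$$\|g\|\le\tfrac14\|a\|+O(Dm^{-1/2}).\tag{14}$$

Write $\delta(d)=\delta(d_j)e_j+\tilde\delta$. By (13),

$$\|\tilde\delta\|\le\min\{\tfrac13\|g\|,\tfrac43\|g\|^3\}+O(Dm^{-2}).\tag{15}$$

Since $\nabla p(d)=2(d+\delta(d))$ has norm $O(D)$, the third hypothesis gives

$$\|Ua+\delta(d_j)P_je_j+P_j\tilde\delta\|=O(Dm^{-3}).\tag{16}$$

Here $\|P_je_j\|^2=\sum_{l>j}X_{jl}^2\le1/m$. Combining (13)–(16) yields $\|a\|\le\|a\|/12+O(Dm^{-1/2})$. Therefore $\|a\|$ and $\|g\|$ are $O(Dm^{-1/2})$, and (15) improves to

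$$\|\tilde\delta\|=O(Dm^{-3/2}).$$

It follows that $S^2=D^2-\|a\|^2-\|w\|^2\ge D^2/4$. The last hypothesis says that $S+u_j^\top\delta(d)>0$, while $\|\delta(d)\|\le D/3$. So $S\ge D/2$.

Now $d_j=\alpha S+g_j\ge\alpha S/2$, and (13) gives

$$\delta(d_j)\ge\alpha^3S^3/8\ge\alpha^3\tau S/50.$$

Taking the component of (16) along $u_l$, we conclude that

$$-u_l^\top d=-a_l\ge\delta(d_j)X_{jl}-O(Sm^{-3/2})\ge S(\eta_{l-j}-\rho).\qquad\square$$

### 5.3 Our lower bound

**Theorem 2** *For every $\beta\ge1$ there is a constant $C$ with the following property. Let $0<\tau\le\beta$ and $n\ge e^{C/\tau}$. Then there are a positive definite $Q\in\mathbb R^{n\times n}$ with condition number at most $e^{n^2}$, and a point $z_0$ with $1\le\|z_0\|\le e^{C/\tau}$, such that every run of (2) on $f(z)=\frac12z^\top Qz$, without equality constraints and obeying (11):*

(i) *visits a point of norm greater than $\exp(ne^{-C/\tau})\|z_0\|$;*

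(ii) *takes more than $\exp(ne^{-C/\tau})$ iterations.*

**Proof:** We use the example of Section 5.1, with $C:=8C_1$, so that $m^4\le e^{C/\tau}\le n$. The logarithm of its condition number is $2N(10\log m+n/m^4)\le n^2$.

It suffices to show that every run visits a point of norm greater than $\Lambda$, because returning to the origin then takes more than $\Lambda/r$ steps. Suppose instead that $\|z_k\|\le\Lambda$ for all $k$. If the run stops, continue it with $z_k=0$. Note that $\|z_k\|_Q:=(z_k^\top Qz_k)^{1/2}$ is nonincreasing.

We construct indices $0=k_0<k_1<\dots<k_{N-1}$ such that

$$\|z_{k_j}\|_Q\le\Lambda\varepsilon^{j+1}.\tag{17}$$

This holds for $j=0$. Suppose that $k_{j-1}$ has been found. For $k\ge k_{j-1}$, (17) gives

$$\operatorname{dist}(z_k,L_{j-1})\le\Lambda\varepsilon=m^{-7},\qquad\operatorname{dist}(d_k,L_{j-1})\le2\beta m^{-7}\le m^{-3}.$$

Call such a step $k$ *regular* if $|u_j^\top z_{k+1}|\ge m^{-4}$. For a regular step, Lemma 1 shows that $p(d_k)=\tau_k$ and that $\nabla p(d_k)$ is a negative multiple of $Qz_{k+1}$. Moreover,

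$$\frac{\|P_jQz_{k+1}\|}{\|Qz_{k+1}\|}\le\frac{\varepsilon^{2j+2}\Lambda}{\varepsilon^{2j}m^{-4}}\le m^{-3}.$$

So Lemma 5 applies to $d=-\operatorname{sign}(u_j^\top z_{k+1})\,d_k$. In particular, a regular step preserves the sign of $u_j^\top z$ and lowers its modulus by $\Delta_kS\ge(2\beta)^{-1}(2m)^{-1/2}$.

There is therefore a first step $k\ge k_{j-1}$ that is not regular. For this step, $\operatorname{dist}(z_{k+1},L_j)\le2m^{-4}$. By (3) and (12), the next trust region contains $P_jz_{k+1}$, whose $Q$-norm is at most $\Lambda\varepsilon^{j+1}$. Thus (17) holds with $k_j:=k+2$.

We call the steps from $z_{k_{j-1}}$ to $z_{k_j}$ *phase $j$*. It consists of regular steps, possibly none, followed by two further steps.

For $1\le j\le N$, let $\zeta_j:=u_j^\top z_{k_{j-1}}$. Suppose that $j<N$ and $\zeta_j>0$. The regular steps of phase $j$ lower $u_j^\top z$ by a total amount $\zeta_j'$, with $\zeta_j-2r\le\zeta_j'\le\zeta_j$. By Lemma 5, they raise $u_i^\top z$ by at least $\zeta_j'(\eta_{i-j}-\rho)$ for each $i>j$. The last two steps change this component by at most $2r$. Since $\eta_{i-j}\le1$, the whole phase raises it by at least $\zeta_j(\eta_{i-j}-\rho)-4r$.

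Write $T_i:=\zeta_1+\dots+\zeta_i$, with $T_i:=0$ for $i\le0$. We have shown that, if $2\le i\le N$ and $\zeta_1,\dots,\zeta_{i-1}>0$, then

$$\zeta_i\ge\sum_{j<i}\eta_{i-j}\zeta_j-\rho T_{i-1}-4r(i-1).\tag{18}$$

We claim that $\zeta_i>0$ and $T_i\ge(1+\rho)T_{i-1}$ for $1\le i\le N$. This is clear for $\zeta_1=R$. Assume it for all indices below $i$. Then $T_{i-1-k}\le(1+\rho)^{-k}T_{i-1}$ for every $k\ge1$. Since $\eta_k$ decreases to zero, two summations by parts give

$$\sum_{j<i}\eta_{i-j}\zeta_j=\sum_{k\ge1}(\eta_k-\eta_{k+1})(T_{i-1}-T_{i-1-k})\ge\rho T_{i-1}\sum_{k\ge1}\frac{\eta_k}{(1+\rho)^k}.$$

For the last sum we have

$$\sum_{k\ge1}\frac{\eta_k}{(1+\rho)^k}\ge\frac\theta3\sum_{1\le k\le1/\rho}\frac1{m+k}\ge\frac\theta3\log\frac{m^{1/4}}2\ge3,$$

because $\theta\log m\ge\alpha^4C_1/50$ and $C_1$ is large. The induction hypothesis also gives

$$\rho T_{i-1}\ge\rho R(1+\rho)^{i-2}\ge\rho^2R(i-1)=m^{1/2}(i-1)\ge4r(i-1).$$

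Hence (18) yields $\zeta_i\ge\rho T_{i-1}$, which proves the claim.

Consequently $\zeta_N\ge\rho R(1+\rho)^{N-2}$. Using $N-2\ge n/(2m^2)$ and $n\ge m^4$, we get

$$\log\frac{\zeta_N}R\ge\frac{m^{3/4}}4\cdot\frac n{m^4}-\frac54\log m>\frac n{m^4}.$$

This contradicts $\zeta_N\le\|z_{k_{N-1}}\|\le\Lambda$. □

Taking $\beta=1$ and $2C/\log n\le\tau\le1$ gives $\|z_0\|\le\sqrt n$ and more than $e^{\sqrt n}$ iterations. With a constant level, every step has $\sigma(d_k)\le\tau$. The tolerance of order $1/\log n$ obtained from Theorem 1 can therefore be improved by at most a constant factor. By Lemma 1(iii), the failure occurs even when each step before the last differs from its L-M step by a relative amount $O(1/\log n)$.

## 6 Concluding remarks

On convex quadratics with linear equalities, the closeness of trajectories found in [2] yields Euclidean guarantees for repeated steps up to a tolerance of order $1/\log n$, and no further. For small $\tau$ and $n\ge e^{C/\tau}$, the worst growth of the distance to the solution set is $\exp(ne^{-\vartheta/\tau})$ up to an absolute factor, where $\vartheta$ lies between two positive absolute constants.

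We have not optimized the constants, and those in the two theorems are far apart. The example is large and badly conditioned, so it says nothing against the experiments in [2]. It also relies on (11), and does not cover rules that let the radii or levels grow without bound. The upper bound uses the linearity of the gradient. We do not know which tolerance is appropriate for general convex objectives.
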